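\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[2]{\par\medskip\noindent\emph{Step #1: #2}\par\smallskip}

\title{How Fast Can the Leakage Vanish in Privacy-aware Testing Against Independence?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast the privacy leakage can vanish when a detector in the Gray-Wyner network tests against independence at a rate close to the minimum. The type I error vanishes, the leakage is measured under the null hypothesis, and the finite source satisfies a rank condition and a positivity condition. At the minimum rate, exponentially small leakage turns out to be possible only when exactly zero leakage is, and a single-letter criterion decides when this happens. When the criterion fails, the best leakage exponent at a small excess rate $\Delta$ is of order $\Delta^2$, under a nondegeneracy condition that is automatic for binary side information and at the largest type II exponent. The converse holds for all codes, so in these cases no scheme improves on the order of the random binning exponent used by Abbasalipour and Mirmohseni. For binary side information we also determine the zero-leakage region of the network. An example shows that zero leakage can cost an arbitrarily large factor in rate.
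\end{abstract}

\section{Introduction}
This paper concerns the speed at which perfect privacy can be approached in distributed hypothesis testing. The setting is that of Abbasalipour and Mirmohseni \cite{AM}. An observer describes a memoryless source $X^n$ to two detectors over one common and two private links. Detector $j$ combines its messages $(M_0,M_j)$ with side information $Z_j^n$ to perform a test, and it should learn nothing new about a latent source $S_j^n$. Privacy is called perfect in \cite{AM} if the leakage $I(S_j^n;M_0,M_j|Z_j^n)$ is zero.

The privacy analysis of \cite{AM} does not reach zero, even with auxiliary variables that are perfectly private. It leaves a remainder of order $n2^{-n\zeta}$, where $\zeta$ is the random binning exponent derived in that paper. For one auxiliary variable, $\zeta$ vanishes with the slack $\Delta$ in the binning rate, and by Pinsker's inequality it is at least of order $\Delta^2$. One may suspect that the remainder comes from the method, and that a better code would remove it, or at least keep its exponent positive, with no extra rate.

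For testing against independence, and under two regularity conditions on the source, we show that this is so only in an exceptional case, which we identify exactly. The obstacle is that a code of minimum rate cannot let the information density between source and message fluctuate upwards. Very small leakage, on the other hand, forces $S^n$ to keep its natural fluctuations given the message, and these drive the information density.

\subsection{Background}
Testing against independence over one link was solved in \cite{AC}, and over the Gray-Wyner network in \cite{SWT}. With an equivocation constraint under the null hypothesis, the single-link problem was solved in \cite{SCG}, where the loss in unnormalized equivocation tends to zero. That work and \cite{AM} are the closest to ours. Related models include an eavesdropper \cite{FHSW} or a sanitizing mechanism placed before the encoder \cite{GBST}. The single-letter problem of disclosure under perfect privacy was reduced in \cite{RG} to a linear program over the vertices of a polytope, and its rate-constrained version is studied in \cite{SG,ZAS}.

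Exponential bounds on leakage usually come from random binning or soft covering \cite{YAG,Hayashi,YC}. The matching exponents for hashing and for random codebooks in \cite{Hayashi,YC} concern those ensembles, and do not restrict an arbitrary test. We know of no earlier converse on the decay of the leakage in the present problem. A rate gap between an exact requirement and its approximate version is known in channel synthesis \cite{YT}.

Our proofs borrow three devices: conditioning on some coordinates to weaken the dependence among the others \cite{Montanari,RT}, the tensorization of norm inequalities familiar from hypercontractivity \cite{AG}, and the completion of a sampled encoder by one dummy output \cite{Winter}.

\subsection{Main contributions}
All results concern testing against independence with vanishing type I error and leakage measured under the null hypothesis. They assume the rank condition (A) of Section~\ref{sec:model}, and the first two also assume $p_{XZ}>0$.
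\begin{enumerate}
\item We prove a dichotomy at the minimum rate. If an optimal test channel is \emph{sharp} (Definition~\ref{def:sharp}), the leakage can be exactly zero. Otherwise no code has exponentially small leakage.
\item In the second case, the best leakage exponent at excess rate $\Delta\downarrow0$ is $\Theta(\Delta^2)$. This needs a nondegeneracy condition, except for binary side information or at the largest type II exponent.
\item For binary side information we find the zero-leakage region of the network. We also give sources for which zero leakage needs an arbitrarily large multiple of the rate that suffices for vanishing leakage.
\end{enumerate}

Section~\ref{sec:model} contains the definitions and the model. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof} and the appendices.

\section{Preliminaries and System Model}\label{sec:model}
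\subsection{Notations and Definitions}
Alphabets are finite, symbols of probability zero are deleted, and logarithms are natural. We write $(X,Z,S)\sim p$ for the triple that concerns one detector, and put $Y=(Z,S)$. For functions on $\mathcal X$, let $\ip fg=\E[f(X)g(X)]$ and $\bar f(z)=\E[f(X)|Z=z]$. The norm $\|\cdot\|_q$ is that of $L^q(p_X)$ or $L^q(p_X^n)$, and $\|\cdot\|=\|\cdot\|_2$. A \emph{density} is a function $h\ge0$ with $\E h(X)=1$, and
\[
D_X(h)=\E[h(X)\log h(X)],\qquad D_Z(h)=\E[\bar h(Z)\log\bar h(Z)].
\]

\begin{definition}[Private functions]
Let $\V=\{f:\E[f(X)|Z,S]=\E[f(X)|Z]\}$, and let $\PP$ be the polytope of densities in $\V$. Let $\Q$ be the orthogonal projection onto
\begin{equation}\label{eq:K}
\K=\V^\perp=\big\{\E[\xi(Y)|X=\cdot\,]:\ \E[\xi(Y)|Z]=0\big\}.
\end{equation}
\end{definition}
The last equality holds because $f\in\V$ if and only if $\E[f(X)\xi(Y)]=0$ for all such $\xi$.

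An auxiliary variable with $U\leftrightarrow X\leftrightarrow Y$ is described by the law $w$ of its posterior density $p_{X|U}(\cdot|U)/p_X$. This law has mean $1$, and $I(U;X)=\E_wD_X$ and $I(U;Z)=\E_wD_Z$. Moreover, $I(U;S|Z)=0$ if and only if $w(\PP)=1$.

\begin{definition}[Test channels]
A test channel is a probability measure $w$ on $\PP$ with mean $1$. Put
\begin{equation}\label{eq:theta}
\theta(R)=\max\{\E_wD_Z:\ w\text{ is a test channel},\ \E_wD_X\le R\},
\end{equation}
and call the maximizers optimal at $R$. Let $\theta^*=\max_R\theta(R)$, and let $R^*$ be the least rate with $\theta(R^*)=\theta^*$.
\end{definition}
The set of test channels is weakly compact, and $\theta$ is concave and strictly increasing on $[0,R^*]$. By Carath\'eodory's theorem, any test channel can be replaced by one on a finite subset of its support with the same $\E_wD_X$ and $\E_wD_Z$.

\begin{definition}[Sharpness]\label{def:sharp}
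A density $h$ is sharp if $\one\{h=a\}\in\V$ for every $a$. A test channel is sharp if every density in its support is sharp.
\end{definition}

We use two conditions on the source.
\begin{enumerate}
\item[(A)] The posteriors $p_{X|Z=z,S=s}$ span $\mathbb R^{\mathcal X}$.
\item[(B)] $p_{XZ}(x,z)>0$ for all $x$ and $z$.
\end{enumerate}

\begin{lemma}\label{lem:basic}
Assume (A).
\begin{enumerate}
\item There is a linear map $\J:\mathbb R^{\mathcal X}\to\mathbb R^{\mathcal Y}$ such that $\E[\J f(Y)|X]=f(X)$ for all $f$, $\J1=1$, and $\E[\J f(Y)|Z]=0$ for $f\in\K$.
\item We have $\dim\V\le|\mathcal Z|$, and every test channel with $\E_wD_Z=\theta^*$ is supported on the vertices of $\PP$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (A), $f\mapsto\E[f(X)|Y]$ is injective, so its adjoint $r\mapsto\E[r(Y)|X]$ is onto. Define $\J$ on a basis of $\K$ by \eqref{eq:K}, put $\J1=1$, which is allowed as $1\notin\K$, and extend it to a right inverse of the adjoint.

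On $\V$, the injective map above equals $f\mapsto\bar f$. Hence $\dim\V\le|\mathcal Z|$, and $D_Z$ is strictly convex on $\PP$. As in \cite{RG}, splitting every density into vertices strictly increases $\E_wD_Z$ unless $w$ is already supported on them.
\end{proof}

\subsection{System Model and Problem Formulation}
Under the null hypothesis, $(X^n,Z_1^n,Z_2^n,S_1^n,S_2^n)$ is i.i.d.\ with law $p$. Under the alternative, $(X^n,Z_1^n,Z_2^n)$ is i.i.d.\ with law $p_Xp_{Z_1Z_2}$. A stochastic encoder maps $X^n$ to $(M_0,M_1,M_2)$, where $\limsup\frac1n\log|\mathcal M_i|\le R_i$. Detector $j$ decides from $(M_0,M_j,Z_j^n)$. It \emph{attains the exponent} $\theta_j$ if its type I error tends to zero and its type II error $\beta_{n,j}$ satisfies $\liminf-\frac1n\log\beta_{n,j}\ge\theta_j$. Its leakage is the unnormalized quantity
\[
L_{n,j}=I(S_j^n;M_0,M_j|Z_j^n),
\]
computed under the null hypothesis. The \emph{zero-leakage region} is the closure of the set of $(R_0,R_1,R_2,\theta_1,\theta_2)$ attained with $L_{n,1}=L_{n,2}=0$.

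When one detector is considered, we drop $j$ and call $R_0+R_j$ the rate. By \cite{SCG}, the best exponent at rate $R$ with vanishing leakage is $\theta(R)$. Thus, for $R\le R^*$, the minimum rate for the exponent $\theta(R)$ is $R$.

\begin{definition}[Leakage exponent]
For $0<R\le R^*$ and $\Delta\ge0$, let $\gamma^*(R,\Delta)$ be the supremum of all $\gamma\ge0$ such that some sequence of codes of rate $R+\Delta$ attains the exponent $\theta(R)$ with $L_n\le e^{-n\gamma}$ for all large $n$.
\end{definition}

\section{Main results}\label{sec:main}
Throughout, $c$ and $C$ denote positive constants that depend only on $p$ and $R$ and may change from line to line.

\begin{theorem}\label{thm:main}
Assume (A) and (B), and let $0<R\le R^*$.
\begin{enumerate}
\item For every $\Delta\ge0$ we have $\gamma^*(R,\Delta)\ge c\Delta^2$. At rate $R$, the exponent $\theta(R)$ is attained with $L_n\to0$.
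\item If some test channel optimal at $R$ is sharp, then $\theta(R)$ is attained at rate $R$ with $L_n=0$.
\item If none is sharp, then $\gamma^*(R,0)=\lim_{\Delta\downarrow0}\gamma^*(R,\Delta)=0$.
\item Suppose that none is sharp and that one of the following holds:
\begin{enumerate}
\item[(i)] no test channel optimal at $R$ is supported on $\{h:h\log h\in\V\}$;
\item[(ii)] $|\mathcal Z|=2$;
\item[(iii)] $R=R^*$.
\end{enumerate}
Then, for all sufficiently small $\Delta$,
\[
c\Delta^2\le\gamma^*(R,\Delta)\le C\Delta^2 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
In the network, the upper bounds apply to detector $j$ with $R_0+R_j=R+\Delta$, whatever is required of the other detector. Parts 1 and 2 can be realized at both detectors simultaneously over the private links.
\end{remark}

\begin{remark}
Sharpness is exceptional. Let $|\mathcal S|\ge2$ and $|\mathcal Z|(|\mathcal S|-1)+2\le|\mathcal X|\le|\mathcal Z||\mathcal S|$. Then \eqref{eq:K} gives $\dim\V\ge2$. For Lebesgue-almost every $p$, conditions (A) and (B) hold, so that $\theta^*>0$, and $\V$ contains no nonconstant indicator. Indeed, each failure is a nontrivial polynomial condition on $p$. For these sources, part 3 applies at every $R\in(0,R^*]$.
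\end{remark}

\begin{remark}
Condition (i) says that, for every optimal $U$, the conditional mean of $\log\frac{p(X|U)}{p(X)}$ given $(U,Z,S)$ depends on $S$. We do not determine the order of $\gamma^*$ in the non-sharp case when (i)--(iii) all fail, nor the best constants in part 4.
\end{remark}

The next theorem gives the exact price of removing the leakage altogether when the side information is binary. If $\V_j$, the space of private functions of detector $j$, contains a nonconstant function, then Lemma~\ref{lem:basic} gives $\V_j=\operatorname{span}\{1,g_j\}$, where we may take $\min g_j=0$ and $\max g_j=1$. Let $W_j$ be a bit generated from $X$ alone with $\Pr(W_j=1|X)=g_j(X)$.

\begin{theorem}\label{thm:zero}
For $j=1,2$, suppose that $|\mathcal Z_j|=2$, that $(X,Z_j,S_j)$ satisfies (A), and that $\V_j$ contains a nonconstant function.
\begin{enumerate}
\item If $\V_1=\V_2$, put $W=W_1$. The zero-leakage region consists of the tuples with
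\[
R_0\ge I(U_0;W),\qquad R_j\ge I(U_j;W|U_0),\qquad\theta_j\le I(U_0,U_j;Z_j),\qquad j=1,2,
\]
for some $(U_0,U_1,U_2)\leftrightarrow W\leftrightarrow(Z_1,Z_2)$.
\item If $\V_1\ne\V_2$, the common link is of no use. For every $R_0$, the region is given by
\[
R_j\ge I(U_j;W_j),\qquad\theta_j\le I(U_j;Z_j),\qquad j=1,2,
\]
for some $U_j\leftrightarrow W_j\leftrightarrow Z_j$.
\end{enumerate}
\end{theorem}

\begin{example}
An observer holds noisy readings and must hide which of them are unreliable. Fix $0<\nu<1$. Let $Z$ be uniform on $\{\pm1\}$ and independent of $(S,N)$, where $S\in\{0,1\}$, $N\in\{\pm1\}$, and
\[
\Pr(S=1)=\nu^2,\qquad\E[N|S=0]=\tfrac12,\qquad\E[N|S=1]=\tfrac\nu2.
\]
Let $X=(S,ZN)$. Conditions (A) and (B) hold. Since $S$ and $Z$ are independent, the leakage under the alternative is at most $L_n$, so privacy here covers both hypotheses.

The space $\V$ is spanned by $1$ and the function $g$ given by $g(0,b)=\nu b$ and $g(1,b)=b$. As $g$ takes four values, no nonconstant density is sharp. Thus $\gamma^*(R,\Delta)=\Theta(\Delta^2)$ for every $R\in(0,R^*]$.

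The vertices of $\PP$ are $1\pm g$, and the bit $W$ is uniform with correlation $\nu/2$ to $Z$. Put $\varphi(a)=\frac{1+a}2\log(1+a)+\frac{1-a}2\log(1-a)$, so that $a^2/2\le\varphi(a)\le a^2\log2$. By Lemma~\ref{lem:basic},
\[
\theta^*=\varphi(\nu/2)\ge\nu^2/8,\qquad R^*=\nu^2\log2+(1-\nu^2)\varphi(\nu)\le2\nu^2\log2 .
\]
Now apply Theorem~\ref{thm:zero} with two copies of this detector. The equality $I(U;Z)=I(W;Z)$ forces $U$ to determine $W$. Hence $\theta^*$ requires one full bit per sample at zero leakage, whereas $2\nu^2$ bits suffice for $L_n\to0$. Also, $I(U;Z)\le\frac{\nu^2}4I(U;W)$ by the strong data processing inequality for the binary symmetric channel \cite{AG}. At rate $R^*$, zero leakage therefore allows an exponent of at most $3\nu^2\theta^*$. Both ratios are unbounded as $\nu\to0$.
\end{example}

\section{Proof of the Main Results}\label{sec:proof}
The converse estimates the conditional mean of a product $\prod_i\phi_i(X_i)$ given the message in two ways. The rate bounds it from above. Privacy allows each $\phi_i$ to be moved along $\K$ almost without changing the mean, and a suitable move improves the lower bound given by Jensen's inequality. Subsection~\ref{sec:transfer} states this invariance, and Subsection~\ref{sec:converse} proves the upper bounds in Theorem~\ref{thm:main}. Parts 1 and 2 are proved in Appendix~\ref{app:direct}, and Theorem~\ref{thm:zero} in Subsection~\ref{sec:zero}.

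\subsection{Comparison of products under small leakage}\label{sec:transfer}
Let $\mu$ be any law on $\mathcal X^n$. Let $P$ be the law of $Y^n$ obtained by passing $X^n\sim\mu$ through the memoryless channel $p_{Y|X}$. Put
\[
\tilde P=P_{Z^n}\,p_{S|Z}^n,\qquad\epsilon(\mu)=\sum_{y^n}|P(y^n)-\tilde P(y^n)|.
\]

\begin{lemma}\label{lem:transfer}
Assume (A). Let $\sigma\le c$, and let $\phi_i,\phi_i'$ be functions on $\mathcal X$ with values in $[1-\sigma,1+\sigma]$ and $\phi_i'-\phi_i\in\K$. Put $\Phi=\prod_{i=1}^n\phi_i(X_i)$ and $\Phi'=\prod_{i=1}^n\phi'_i(X_i)$. For all $\mu$, all $T>0$ and all $\kappa\ge e^{C\sigma^2n}$,
\[
\E_\mu\min\{\Phi',T\}\le2\,\E_\mu\min\{\Phi,\kappa T\}+4\kappa T\epsilon(\mu).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:transfer}.
\end{proof}
The truncation is what makes the loss $e^{C\sigma^2n}$ rather than $e^{C\sigma n}$, and this produces the quadratic law.

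\subsection{Proof of the upper bounds in Theorem~\ref{thm:main}}\label{sec:converse}
Fix codes of rate $R+\Delta$ that attain $\theta=\theta(R)$ with $L_n\le e^{-n\gamma}$, where $\gamma>0$. All probabilities are under the null hypothesis. We pass to subsequences of blocklengths freely, and let $n\to\infty$ before any other limit. Step 1 is common to all rates, Steps 2--4 treat $R<R^*$, and Step 5 treats $R=R^*$.

\step{1}{Posterior densities of the code.}
Apply an independent uniform permutation $\Pi$ to the coordinates before encoding. Let $M^\circ$ be the message received by the detector, and put $M=(M^\circ,\Pi)$. The leakage is unchanged. Data processing gives $I(M;Z^n)\ge(1-\alpha_n)\log(1/\beta_n)-\log2$, where $\alpha_n$ is the type I error. Therefore
\begin{equation}\label{eq:mi}
I(M;X^n)\le n(R+\Delta)+o(n),\qquad I(M;Z^n)\ge n\theta-o(n).
\end{equation}

For $0\le k<n$, let $\mu_k$ be the conditional law of $X_{k+1}^n$ given $(M,Y^k)$, and put $\imath_k=-\log p(M^\circ|\Pi,Y^k)\ge0$. Bayes' rule gives $\mu_k\le e^{\imath_k}p_X^{n-k}$. So for $F\ge0$ and $0<t\le1$,
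\begin{equation}\label{eq:holder}
\E_{\mu_k}F\le(\E_{\mu_k}F^{1/t})^t\le e^{t\imath_k}\|F\|_{1/t},\qquad\E\imath_k\le H(M^\circ)\le n(R+\Delta)+o(n).
\end{equation}
Since $I(S_{k+1}^n;M,Y^k|Z_{k+1}^n)=I(S_{k+1}^n;M|Z^n,S^k)\le L_n$, Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
\E\,\epsilon(\mu_k)\le\sqrt2\,e^{-n\gamma/2}.
\end{equation}

For $i>k$, let $h_{i|k}$ be the posterior density of $X_i$ given $(M,Y^k)$. It has mean $1$. For $f\in\K$, the variable $\J f(Y_i)$ has mean zero under $\tilde P$, so $|\ip{h_{i|k}}f|\le\max|\J f|\cdot\epsilon(\mu_k)$. Hence
\begin{equation}\label{eq:Qh}
\max_{i>k}\E\|\Q h_{i|k}\|\to0 .
\end{equation}
Every weak limit of mixtures of the laws of the $h_{i|k}$ is thus a test channel.

Define
\begin{align*}
a_k&=I(X_{k+1};M,X^k),& b_k&=I(X_{k+1};M,Y^k),\\
\hat a_k&=I(Z_{k+1};M,X^k),&\hat b_k&=I(Z_{k+1};M,Y^k),& d_k&=I(Z_{k+1};M,Z^k).
\end{align*}
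Because of $\Pi$, these quantities do not change when the coordinates are permuted. They are therefore nondecreasing in $k$, and $\E D_X(h_{i|k})=b_k$ and $\E D_Z(h_{i|k})=\hat b_k$. Data processing gives $d_k\le\hat b_k\le\hat a_k$ and
\begin{equation}\label{eq:diff}
\hat a_k-\hat b_k=I(Z_{k+1};X^k|M,Y^k)\le I(X_{k+1};X^k|M,Y^k)=a_k-b_k .
\end{equation}
By Helly's selection theorem we may assume that $a_{\lfloor un\rfloor}\to a(u)$ for all $u\in(0,1)$, and likewise for the other four sequences. The chain rule, \eqref{eq:mi} and \eqref{eq:theta} yield
\begin{equation}\label{eq:profile}
\int_0^1a\le R+\Delta,\qquad\int_0^1d\ge\theta,\qquad\hat b(u)\le\theta(b(u)).
\end{equation}

\step{2}{A small fraction of the coordinates gives a nearly optimal test channel.}
Let $R<R^*$, and let $\lambda>0$ be a supergradient of $\theta(\cdot)$ at $R$. With integrals over $(0,1)$, \eqref{eq:profile} gives
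\[
\theta\le\int d\le\int\hat b\le\theta+\lambda\Big(\int b-R\Big)\le\theta+\lambda\Big(\int a-R\Big)\le\theta+\lambda\Delta .
\]
Thus $\int(a-b)\le\Delta$, and by \eqref{eq:diff}, $\int(\hat a-d)\le(1+\lambda)\Delta$.

By (B), $p_{Z|X}$ can be simulated from an erasure channel that passes $X$ with some probability $\rho_0<1$. Hence $d_k\le\E\hat a_B$, where $B$ is binomial with parameters $(k,\rho_0)$. For a fixed $\rho\in(\rho_0,1)$ it follows that $d(u)\le\hat a(\rho u)$. Since $\hat a$ is nondecreasing, for each $l\ge0$,
\begin{equation}\label{eq:scale}
\int_0^1\big(\hat a(\rho^lv)-\hat a(\rho^{l+1}v)\big)\,dv\le\rho^{-l}\int_0^1\big(\hat a(v)-\hat a(\rho v)\big)\,dv\le\rho^{-l}(1+\lambda)\Delta .
\end{equation}

Fix $\delta\in(0,1)$, and let $C_\delta$ denote constants that may also depend on $\delta$. Choose $u\in[\delta/2,\delta]$ with $a(u)-b(u)\le2\Delta/\delta$. Put
\[
k=\lfloor un\rfloor,\qquad h_i=h_{i|\min\{i-1,k\}}\quad(1\le i\le n).
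\]
Let the test channel $w$ be a weak limit of the law of $h_I$, with $I$ uniform on $\{1,\dots,n\}$. Let $l_0$ be the least integer with $\rho^{l_0}\le\delta/2$, so that $\min\{v,u\}\ge\rho^{l_0}v$ on $(0,1)$. Using \eqref{eq:diff}, and then summing \eqref{eq:scale} over $l<l_0$, we get
\begin{equation}\label{eq:near}
\begin{aligned}
\E_wD_Z&=\int_0^1\hat b(\min\{v,u\})\,dv\ge\int_0^1\hat a(\rho^{l_0}v)\,dv-\Delta-\frac{2\Delta}\delta\ge\theta-C_\delta\Delta,\\
\E_wD_X&=\int_0^1b(\min\{v,u\})\,dv\le R+\Delta .
\end{aligned}
\end{equation}

Next we show that $w$ gives little weight to densities with small values. The upper concave envelope of $D_Z-\lambda D_X$ on $\PP$ equals $\theta-\lambda R$ at the point $1$, which is in the relative interior of $\PP$. So there is an affine function $\ell$ with $\ell(1)=\theta-\lambda R$ such that
\[
G=\ell-D_Z+\lambda D_X\ge0\quad\text{on }\PP .
\]
Every test channel satisfies $\E_wG=\theta-\E_wD_Z+\lambda(\E_wD_X-R)$. In particular, $G=0$ on the support of an optimal one.

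If $h\in\PP$ has a zero, then along $(1-s)h+s$ the derivative of $D_X$ at $s=0$ is $-\infty$, while that of $D_Z$ is finite by (B). Such an $h$ cannot minimize $G$. By compactness there is $\tau\in(0,1)$ such that $G\ge c$ on $\{h\in\PP:\min h\le\tau\}$. Thus $\eta(h):=\E(\tau-h(X))^+\le CG(h)$ on $\PP$. By \eqref{eq:near} we have $0\le\E_wG\le C_\delta\Delta$, and consequently
\begin{equation}\label{eq:rate}
\E_w[D_X-\eta]\ge R-C_\delta\Delta .
\end{equation}

\step{3}{Two estimates of one product.}
Let $0<t\le c\min\{1,\sqrt\gamma\}$ with $c$ small, and let $\omega=\frac18\min_xp_X(x)$. For any density $h$ define
\[
g_h=\frac{\max\{h,\tau\}}{1+\eta(h)},\qquad\phi_h=g_h^t,\qquad\psi_{h,t}=\Q\Big(\frac h{\phi_h}-h\Big),\qquad\phi'_h=\phi_h+\omega\psi_{h,t},\qquad r_h=\J\phi_h .
\]
The function $g_h$ is a density, bounded above and away from zero uniformly in $h$. Hence $\|\phi_h\|_{1/t}=1$, $|\psi_{h,t}|\le Ct$, and each of $\phi_h,\phi'_h,r_h$ is within $Ct\le\frac14$ of $1$. Using $s-s^2\le\log(1+s)\le s$ for $|s|\le\frac12$, and $h\le1/(8\omega)$, we obtain
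\begin{align}
\ip h{\log\phi_h}&\ge t\big(D_X(h)-\eta(h)\big),\label{eq:one}\\
\E[h(X)\log r_h(Y)]&\ge\ip h{\phi_h-1}-Ct^2\ge\ip h{\log\phi_h}-Ct^2,\label{eq:two}\\
\ip h{\log(\phi'_h/\phi_h)}&\ge\omega\ip{h/\phi_h}{\psi_{h,t}}-\tfrac\omega2\|\psi_{h,t}\|^2\ge\tfrac\omega2\|\psi_{h,t}\|^2-C\|\Q h\|.\label{eq:three}
\end{align}
The last step uses $\ip{h/\phi_h}{\psi_{h,t}}=\|\psi_{h,t}\|^2+\ip{\Q h}{\psi_{h,t}}$.

For a fixed value of $M$, the density $h_i$ is a function of $Y^{i-1}$. Let
\[
F(x^n)=\sum_{y^n}\prod_{i=1}^np(y_i|x_i)\,r_{h_i}(y_i).
\]
We claim that $\|F\|_{1/t}\le1$ for any such adapted choice of densities. Indeed, $F(x^n)=\sum_{y_1}p(y_1|x_1)r_{h_1}(y_1)F_{y_1}(x_2^n)$, where each $F_{y_1}$ has the same form in $n-1$ variables. Induction and Minkowski's inequality give $\|F(x_1,\cdot)\|_{1/t}\le\phi_{h_1}(x_1)$, which proves the claim.

Put $\Phi=\prod_{i>k}\phi_{h_i}(X_i)$ and $\Phi'=\prod_{i>k}\phi'_{h_i}(X_i)$. For $i>k$, the density $h_i$ depends only on $(M,Y^k)$, so
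\[
\E_{\mu_0}F=\E\Big[\prod_{i\le k}r_{h_i}(Y_i)\cdot\E_{\mu_k}\Phi\ \Big|\ M\Big].
\]
By \eqref{eq:holder} and Jensen's inequality,
\begin{equation}\label{eq:upper}
\sum_{i\le k}\E\log r_{h_i}(Y_i)+\E\log\E_{\mu_k}\Phi\le nt(R+\Delta)+o(n).
\end{equation}

For the opposite estimate, fix $(M,Y^k)$ and put $T=\exp(\E_{\mu_k}\log\Phi'-1)$. Since $|\log\Phi'|\le n$, we have $\mu_k(\Phi'\ge T)\ge1/(2n+1)$. Lemma~\ref{lem:transfer} with $\kappa=e^{Ct^2n}$ gives
\[
\frac T{2n+1}\le2\,\E_{\mu_k}\Phi+4\kappa T\epsilon(\mu_k).
\]
By \eqref{eq:pinsker} and the choice of $t$, we have $\kappa\epsilon(\mu_k)\le n^{-2}$ with probability tending to one. On this event, $\E_{\mu_k}\Phi\ge T/(5n)$ for large $n$. Off it, $|\log\Phi|$ and $|\log\Phi'|$ are still at most $n$. Therefore
\[
\E\log\E_{\mu_k}\Phi\ge\sum_{i>k}\E\ip{h_i}{\log\phi'_{h_i}}-o(n).
\]
Insert this in \eqref{eq:upper}, and use \eqref{eq:one}--\eqref{eq:three} and \eqref{eq:Qh}. Each of the $k\le\delta n$ first coordinates loses $Ct^2$ in \eqref{eq:two} and forgoes a gain of at most $Ct^2$ in \eqref{eq:three}. Dividing by $n$, we find in the limit
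\[
t\,\E_w[D_X-\eta]+\tfrac\omega2\,\E_w\|\psi_{h,t}\|^2-C\delta t^2\le t(R+\Delta).
\]
With \eqref{eq:rate}, this gives
\begin{equation}\label{eq:key}
\E_w\Big\|\frac{\psi_{h,t}}t\Big\|^2\le C_\delta\frac\Delta t+C\delta\qquad\text{for all }0<t\le c\min\{1,\sqrt\gamma\}.
\end{equation}
Here $w$ depends on the codes and on $\delta$, but not on $t$.

\step{4}{Conclusion for $R<R^*$.}
Since $\gamma^*$ is nondecreasing in $\Delta$, a failure of part 3 means that one $\gamma>0$ is attained along a sequence $\Delta_j\to0$. Take weak limits of the corresponding test channels, first as $j\to\infty$ and then as $\delta\to0$. By \eqref{eq:near}, the limit $w$ is optimal at $R$. On its support we thus have $h>\tau$ and $g_h=h$. As $\psi_{h,t}$ is continuous in $h$, \eqref{eq:key} shows that every $h$ in the support satisfies
\[
0=\psi_{h,t}=\Q h^{1-t}=\sum_aa^{1-t}\,\Q\one\{h=a\}
\]
for all $t$ in an interval, where $a$ runs over the values of $h$. Distinct exponentials are linearly independent, so each $\one\{h=a\}$ lies in $\V$. Hence $w$ is sharp, contrary to the assumption.

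If the upper bound in part 4 fails, there are attained pairs $(\Delta_j,\gamma_j)$ with $0<\Delta_j\to0$ and $\gamma_j/\Delta_j^2\to\infty$. Apply \eqref{eq:key} with $t_j=\min\{c\sqrt{\gamma_j},\sqrt{\Delta_j}\}$. Then $t_j\to0$ and $\Delta_j/t_j\to0$. Moreover, $\psi_{h,t}/t\to-\Q(h\log g_h)$ uniformly in $h$ as $t\to0$. The same two limits produce an optimal $w$ with $\E_w\|\Q(h\log h)\|^2=0$. This contradicts (i).

Under (ii), a nonconstant $h\in\PP$ satisfies $\V=\operatorname{span}\{1,h\}$. If $h\log h\in\V$, strict convexity of $s\log s$ shows that $h$ takes only two values, so $h$ is sharp. Then $w$ is sharp, again a contradiction.

\step{5}{The endpoint $R=R^*$.}
Here the optimal densities have zeros, and we use a different product. By \eqref{eq:profile}, $\hat b\le\theta^*\le\int\hat b$, so the monotone function $\hat b$ equals $\theta^*$ on $(0,1)$. A diagonal choice gives $k=o(n)$ with $\hat b_k\to\theta^*$. Let $w$ be a weak limit of the law of $h_{I|k}$, with $I$ uniform on $\{k+1,\dots,n\}$. Then $\E_wD_Z=\theta^*$, so $w$ is supported on the vertices of $\PP$.

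Let $v_i$ be a vertex nearest to $h_{i|k}$, and let $N_0=\#\{i>k:v_i(X_i)=0\}$. The law of $v_I$ also tends to $w$, and
\[
\E N_0\le\sum_{i>k}\E\|h_{i|k}-v_i\|_1=o(n).
\]

The only functions in $\V$ supported within the support of a vertex $v$ are the multiples of $v$. Otherwise such a function $f$ would give two distinct points $v\pm s(f-\ip f1v)$ of $\PP$ for small $s$. By duality, the restrictions of functions in $\K$ to the support of $v$ fill the orthogonal complement of $v$. We may therefore fix $\psi_v\in\K$ with
\[
\psi_v=\log v-D_X(v)\quad\text{on }\{v>0\}.
\]

Let $0<t\le c\min\{1,\sqrt\gamma\}$, $\kappa=e^{Ct^2n}$ and $T=\kappa e^{t^2n}$. For $s\ge0$ define
\[
\phi_v^s=(1+t\psi_v)e^{-s\one\{v=0\}},\qquad\Phi_s=\prod_{i>k}\phi^s_{v_i}(X_i)=e^{-sN_0}\Phi_0,\qquad\Lambda(s)=\E_{\mu_k}\big[e^{-sN_0}\min\{\Phi_0,T\}\big].
\]
By \eqref{eq:pinsker} and Markov's inequality, there is a set of values of $(M,Y^k)$, of probability tending to one, on which $4\kappa T\epsilon(\mu_k)\le1$ and $\E_{\mu_k}N_0=o(n)$ uniformly. We work on this set.

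Lemma~\ref{lem:transfer} with $\phi_i'=\phi^0_{v_i}$ and $\phi_i=1$ gives $\Lambda(0)\le3$. Apply it again with truncation level $1$, $\phi_i=\phi_{v_i}^{t^2}$ and $\phi'_i=\phi_i-t\psi_{v_i}$. This $\phi_i'$ equals $1$ on $\{v_i>0\}$ and is at least $\frac12$ elsewhere. Also $\min\{\Phi_{t^2},\kappa\}\le e^{-t^2N_0}\min\{\Phi_0,T\}$. Hence
\[
e^{-o(n)}\le\E_{\mu_k}2^{-N_0}\le2\Lambda(t^2)+e^{-t^2n}.
\]
The function $\Lambda$ is log-convex, so for every fixed $s\ge t^2$,
\[
\E_{\mu_k}\Phi_s\ge\Lambda(s)\ge\Lambda(t^2)^{s/t^2}\Lambda(0)^{1-s/t^2}\ge e^{-o(n)} .
\]
Now \eqref{eq:holder} gives $\imath_k\ge\sum_{i>k}A_s(v_i)-o(n)$, where $A_s(v)=-\log\E[\phi_v^s(X)^{1/t}]$. Off our set, $\imath_k\ge0$. Averaging gives $R^*+\Delta\ge\E_wA_s$.

Finally let $s\to\infty$. Since $\one\{v>0\}=v\,e^{-\psi_v-D_X(v)}$,
\[
\lim_{s\to\infty}A_s(v)=D_X(v)-\log\ip v{e^{-\psi_v}(1+t\psi_v)^{1/t}}\ge D_X(v)+\tfrac t2\ip v{\psi_v^2}-Ct^2 .
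\]
Therefore
\begin{equation}\label{eq:end}
\Delta\ge(\E_wD_X-R^*)+\tfrac t2\,\E_w\ip v{\psi_v^2}-Ct^2 .
\end{equation}
On the compact set of test channels with $\E_wD_Z=\theta^*$, both $\E_wD_X-R^*$ and $\E_w\ip v{\psi_v^2}$ are nonnegative. If both vanished, $w$ would be optimal at $R^*$, and each $v$ in its support would be a multiple of an indicator, hence sharp. This is excluded, so their sum is bounded away from zero. For small enough $c$, \eqref{eq:end} then gives $t\le C\Delta$ whenever $t\le c\min\{1,\sqrt\gamma\}$. Thus $\gamma\le C\Delta^2$ for all small $\Delta\ge0$, which proves parts 3 and 4 at $R=R^*$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:zero}}\label{sec:zero}
Let $e(\cdot|x^n)$ denote the encoder and its marginals. We have $L_{n,j}=0$ if and only if $\E[e(m_0,m_j|X^n)|Z_j^n,S_j^n]$ does not depend on $S_j^n$, for all $(m_0,m_j)$.

Put $\mathsf Af=\E[f(X)|Z_j,S_j]$ and $\mathsf Bf=\mathsf Af-\E[f(X)|Z_j]$. The condition says that $e(m_0,m_j|\cdot)$ is annihilated by each tensor product with one factor $\mathsf B$ and $n-1$ factors $\mathsf A$. As $\mathsf A$ is injective and $\ker\mathsf B=\V_j$, it is equivalent to
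\begin{equation}\label{eq:tensor}
e(m_0,m_j|\cdot)\in\V_j^{\otimes n}.
\end{equation}
In particular, messages generated from $W_j^n$ leak nothing to detector $j$.

Choose symbols $\chi_j(0),\chi_j(1)\in\mathcal X$ with $g_j(\chi_j(b))=b$. Every $f\in\V_j$ satisfies $f(x)=\sum_bp_{W_j|X}(b|x)f(\chi_j(b))$. So \eqref{eq:tensor} implies, with $\chi_j$ applied to each coordinate,
\begin{equation}\label{eq:factor}
e(m_0,m_j|x^n)=\sum_{b^n}p^n_{W_j|X}(b^n|x^n)\,e(m_0,m_j|\chi_j(b^n)).
\end{equation}
Feeding $\chi_j(W_j^n)$ to the encoder in place of $X^n$ therefore leaves both error probabilities of detector $j$ unchanged.

If $\V_1=\V_2$, one substitution serves both detectors. The zero-leakage region is then the region of the source $(W,Z_1,Z_2)$ without privacy constraints. By \cite[Theorem 1]{SWT}, which allows stochastic encoders, that region is the one stated in part 1.

If $\V_1\ne\V_2$, then $e(m_0|\cdot)$ lies in $\V_1^{\otimes n}\cap\V_2^{\otimes n}=(\V_1\cap\V_2)^{\otimes n}$, so it is constant. After the substitution for detector $j$, the message $M_0$ is independent of $W_j^n$, and $I(M_0,M_j;W_j^n)\le nR_j+o(n)$. Put $U_j=(M_0,M_j,W_j^{I-1},I)$ with $I$ uniform. The chain rule and data processing give
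\[
I(U_j;W_{j,I})\le R_j+o(1),\qquad I(U_j;Z_{j,I})\ge\tfrac1nI(M_0,M_j;Z_j^n)\ge\theta_j-o(1).
\]
The set of these single-letter pairs is compact, which proves the converse. For achievability, compress $W_j^n$ over the $j$th private link. By \cite{AC}, the exponent $I(U_j;Z_j)$ is attained at any rate above $I(U_j;W_j)$. \hfill$\square$

\appendices
\section{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}
Let $F\ge0$ have mean $m>0$ and $\E F^2\le\kappa_0m^2$. Then for all $T>0$,
\begin{equation}\label{eq:cap}
\E\min\{F,T\}\le\min\{m,T\},\qquad\E\min\{F,\kappa_0T\}\ge\tfrac34\min\{m,T\}.
\end{equation}
The first inequality is immediate. For the second, put $a=\min\{1,T/m\}$ and take expectations in $\min\{F,\kappa_0T\}\ge aF-(aF)^2/(4\kappa_0T)$.

Let $F=\prod_i\J\phi_i(Y_i)$ and $F'=\prod_i\J\phi_i'(Y_i)$. Since $\J1=1$, each factor is within $C\sigma\le\frac12$ of $1$. Under any law, its second moment is thus at most $1+C\sigma^2$ times its squared mean. So whenever the $Y_i$ are independent, $F$ and $F'$ satisfy the hypothesis of \eqref{eq:cap} with $\kappa_0=\sqrt\kappa$.

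Given $X^n$, the $Y_i$ are independent, and $F,F'$ have means $\Phi,\Phi'$. Under $\tilde P$ and given $Z^n$, the $Y_i$ are again independent. In that case $F$ and $F'$ have the same mean $\bar F(Z^n)$, by Lemma~\ref{lem:basic} and $\phi_i'-\phi_i\in\K$. Applying \eqref{eq:cap} conditionally, with $\epsilon=\epsilon(\mu)$, we get
\begin{align*}
\tfrac34\E_\mu\min\{\Phi',T\}&\le\E_P\min\{F',\kappa_0T\}\le\E_{\tilde P}\min\{F',\kappa_0T\}+\kappa_0T\epsilon\le\E\min\{\bar F,\kappa_0T\}+\kappa_0T\epsilon,\\
\tfrac34\E\min\{\bar F,\kappa_0T\}&\le\E_{\tilde P}\min\{F,\kappa T\}\le\E_P\min\{F,\kappa T\}+\kappa T\epsilon\le\E_\mu\min\{\Phi,\kappa T\}+\kappa T\epsilon .
\end{align*}
The lemma follows, since $\frac{16}9\le2$ and $\frac{16}9+\frac43\le4$. \hfill$\square$

\section{Proof of Parts 1 and 2 of Theorem~\ref{thm:main}}\label{app:direct}
Let $w$ be a finitely supported test channel optimal at $R$, chosen to be sharp for part 2. Put $N=\lceil e^{n(R+\Delta)+n^{2/3}}\rceil$ and $T=N/n^4$. Draw $h_{m,i}$ independently from $w$ for $1\le m\le N$ and $1\le i\le n$. Define
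\[
H_m(x^n)=\prod_ih_{m,i}(x_i),\qquad\bar H_m(z^n)=\prod_i\bar h_{m,i}(z_i),
\]
\[
e_m=\frac{H_m\one\{H_m\le T\}}{(1+1/n)N},\qquad e_0=1-\sum_{m=1}^Ne_m .
\]
The encoder sends $m$ with probability $e_m(x^n)$. The detector accepts the null hypothesis if $m\ne0$ and $\bar H_m(Z^n)\ge T':=e^{n\theta(R)-n^{2/3}}$.

\emph{Validity of the encoder}: For each $x^n$, the variables $H_m\one\{H_m\le T\}/T$ are independent, lie in $[0,1]$, and have total mean at most $n^4$. By the Chernoff bound, $\Pr(e_0(x^n)<0)\le e^{-n^2/3}$. Thus $e_0\ge0$ on all of $\mathcal X^n$ with probability tending to one.

\emph{Choice of the codebook}: With expectations over the source only, let
\[
B=\frac1N\sum_m\E[H_m\one\{H_m>T\}],\qquad B'=\frac1N\sum_m\E[H_m\one\{\bar H_m<T'\}].
\]
Let $(h_i,X_i,Z_i)$ be i.i.d.\ with law $w(h)h(x)p(x,z)$. The codebook averages of $B$ and $B'$ are
\[
\Pr\Big(\sum_i\log h_i(X_i)>\log T\Big)\quad\text{and}\quad\Pr\Big(\sum_i\log\bar h_i(Z_i)<\log T'\Big).
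\]
The summands are bounded and have means $R$ and $\theta(R)$, respectively. By Hoeffding's and Markov's inequalities, for large $n$ there is a codebook with $e_0\ge0$, $B'=o(1)$ and $B\le\pi_n:=e^{-c(n\Delta^2+n^{1/3})}$.

\emph{Error analysis}: Under the null hypothesis, the detector accepts with probability at least $(1-B-B')/(1+1/n)\to1$. Under the alternative, $Z^n$ is independent of the message and $\E\bar H_m(Z^n)=1$, so $\beta_n\le1/T'$.

\emph{Privacy analysis}: Let $P$ be the law of $(M,Y^n)$, where $M$ is the message, and let $\tilde P=P_{MZ^n}\,p_{S|Z}^n$. Each $H_m$ lies in $\V^{\otimes n}$, so only the discarded parts $H_m\one\{H_m>T\}$ contribute to
\[
\sum|P-\tilde P|=\sum_{m=0}^N\E\big|\E[e_m|Y^n]-\E[e_m|Z^n]\big|\le4B .
\]
The leakage is the difference between the entropies of $\tilde P$ and $P$. For fixed $\Delta$, the continuity bound \cite[Lemma 2.7]{CK} gives $L_n=O(n\pi_n)$. This proves part 1.

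If $w$ is sharp, every function of $(h_{m,1}(x_1),\dots,h_{m,n}(x_n))$ is a linear combination of products of indicators from $\V$. Hence $e_1,\dots,e_N$, and with them $e_0$, lie in $\V^{\otimes n}$, and $L_n=0$. This proves part 2. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{AM} R.~Abbasalipour and M.~Mirmohseni, ``Privacy-aware distributed hypothesis testing in Gray-Wyner network with side information,'' arXiv:2202.02307, 2022.
\bibitem{AC} R.~Ahlswede and I.~Csisz\'ar, ``Hypothesis testing with communication constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, no.~4, 1986.
\bibitem{SWT} S.~Salehkalaibar, M.~Wigger, and R.~Timo, ``On hypothesis testing against independence with multiple decision centers,'' arXiv:1708.03941, 2017.
\bibitem{SCG} S.~Sreekumar, A.~Cohen, and D.~G\"und\"uz, ``Privacy-aware distributed hypothesis testing,'' \emph{Entropy}, vol.~22, no.~6, 2020; arXiv:1807.02764.
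\bibitem{FHSW} S.~Faour, M.~Hamad, M.~Sarkiss, and M.~Wigger, ``Testing against independence with an eavesdropper,'' arXiv:2211.03475, 2022.
\bibitem{GBST} A.~Gilani, S.~Belhadj Amor, S.~Salehkalaibar, and V.~Y.~F. Tan, ``Distributed hypothesis testing with privacy constraints,'' \emph{Entropy}, vol.~21, no.~5, 2019; arXiv:1806.02015.
\bibitem{RG} B.~Rassouli and D.~G\"und\"uz, ``On perfect privacy,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~2, no.~1, 2021; arXiv:1712.08500.
\bibitem{SG} S.~Sreekumar and D.~G\"und\"uz, ``Optimal privacy-utility trade-off under a rate constraint,'' in \emph{Proc. IEEE ISIT}, 2019.
\bibitem{ZAS} J.~Zhong, M.~Assaad, and S.~Sreekumar, ``Information bottleneck under perfect privacy,'' arXiv:2608.11003, 2026.
\bibitem{YAG} M.~H. Yassaee, M.~R. Aref, and A.~Gohari, ``Achievability proof via output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~11, 2014.
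\bibitem{Hayashi} M.~Hayashi, ``Tight exponential analysis of universally composable privacy amplification and its applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~11, 2013.
\bibitem{YC} S.~Yagli and P.~Cuff, ``Exact exponent for soft covering,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~10, 2019.
\bibitem{YT} L.~Yu and V.~Y.~F. Tan, ``Exact channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~5, 2020.
\bibitem{Montanari} A.~Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol.~19, no.~4, 2008.
\bibitem{RT} P.~Raghavendra and N.~Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{Proc. ACM-SIAM SODA}, 2012.
\bibitem{AG} R.~Ahlswede and P.~G\'acs, ``Spreading of sets in product spaces and hypercontraction of the Markov operator,'' \emph{Ann. Probab.}, vol.~4, no.~6, 1976.
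\bibitem{Winter} A.~Winter, ``\,`Extrinsic' and `intrinsic' data in quantum measurements: Asymptotic convex decomposition of positive operator valued measures,'' \emph{Commun. Math. Phys.}, vol.~244, 2004.
\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge Univ. Press, 2011.
\end{thebibliography}

\end{document}
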